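# Multiplicity and Comparative Statics of Stackelberg Equilibria in Integers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Todd showed that, with linear demand and quadratic costs, the integer and real Cournot equilibria of $n$ producers differ by $O(n)$ units. We determine what happens when the producers move one after another. Suppose that inverse demand has slope $-1$, all producers have the same constant marginal cost, and the competitive output is an integer $A\to\infty$. In the real equilibrium, price exceeds cost by $A/2^n$. In integers, the largest margin in a pure subgame-perfect equilibrium is asymptotic to $2^{-n}A\coth(2^{-n}\ln A)$ whenever $n=o(A/\ln A)$. It thus stalls at $A/\ln A$. Forcing it down to a constant takes about $A/(e\ln A)$ producers, rather than $\log_2A$. For fixed $n\ge2$, the greatest distance between integer and real equilibria has order $A^{1-2^{1-n}}$. This exponent is the worst possible for quadratic costs with bounded linear coefficients. Both the exponent and margins of order $A/\ln A$ also occur for suitable quadratic costs under which the integer equilibrium is unique.

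## 1 Introduction

A single good is supplied by $n$ producers, who choose their quantities in turn, each seeing all the earlier choices. We number them backwards, so that producer $n$ moves first and producer $1$ last. With $Q:=\sum_i q_i$ and $z_+:=\max\{0,z\}$, producer $i$ earns

$$\pi_i(q):=(a-bQ)_+q_i-c_iq_i-d_iq_i^2,$$

where $a,b>0$, $c_i,d_i\ge0$, and $c_i+d_i>0$. These are the payoffs studied by Todd [14]; only the timing is different. After dividing all payoffs by $b$, we assume throughout that $b=1$.

**Definition 1** *A strategy assigns a quantity in $\mathbb R_+$ ($\mathbb Z_+$) to each list of earlier quantities. A profile $q$ is a real (integer) Stackelberg equilibrium if it is the outcome of strategies under which, after every list of earlier quantities, the next producer maximizes her profit given the strategies of those who follow.*

For simultaneous moves, Todd [14] proved that total production takes at most two adjacent values over all integer equilibria, and that it lies within $n/2$ of its real counterpart, however large the market. Harks and Timmermans [8] obtained related bounds for several markets.

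The sequential game is well understood in the reals. Boyer and Moreaux [6] and Robson [12] obtain perfect competition as a limit, Anderson and Engers [1] compare the outcome with Cournot's, and Badev, Pavlov, and Zlatanov [2] give rates in $n$ for linear and quadratic costs. There are also general theorems on approximating continuous games by discrete ones, due to Hellwig, Leininger, Reny, and Robson [10] and Börgers [5], but these are qualitative.

We ask how far an integer Stackelberg equilibrium can be from the real one, and how many producers are needed before every integer equilibrium is competitive. Our sharpest answers concern the *symmetric case*, in which all $c_i$ equal some $c>0$, all $d_i$ vanish, and $A:=a-c$ is a positive integer. We call $p:=A-Q$ the *margin*. In the real equilibrium, the first mover produces $A/2$ and the margin is $p^*:=A/2^n$.

For fixed $n\ge2$ and $A\to\infty$, we show that the first mover's integer equilibrium outputs reach a distance asymptotic to $A(8p^*)^{-2^{1-n}}$ on each side of $A/2$. For $2\le n\le2\log_2\ln A$, the least and greatest integer equilibrium margins are asymptotic to

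$$p^*\tanh\frac{\ln A}{2^n}\qquad\text{and}\qquad p^*\coth\frac{\ln A}{2^n}.$$

So the market must be doubly exponentially large in $n$ before the real solution approximates all the integer ones. As $n$ grows further, the greatest margin remains asymptotic to $A/\ln A$ as long as $n=o(A/\ln A)$. It then declines towards $A/(e\ln A)$, and collapses to at most $2$ once $n$ exceeds $A/(e\ln A)$ by a fixed proportion. In particular, when $\ln A\ll n\ll A/\ln A$, sequential play supports margins far above the Cournot margin, reversing the ranking known in the reals.

We also treat quadratic costs. For fixed $n$ and bounded $c_i$, the distance between integer and real equilibria is always $O(a^{1-2^{1-n}})$. This order, and margins of order $A/\ln A$, are attained after arbitrarily small changes to the symmetric costs that make the integer equilibrium unique.

Several ingredients have precedents. Supporting an outcome by the worst equilibrium continuations is standard; see Harris [9]. Benoît and Krishna [3] showed that multiplicity at the end of a repeated game can sustain cooperation earlier, and van Damme, Selten, and Winter [7] showed that a smallest money unit destroys uniqueness in bargaining. Hinnosaar [11] showed that small oscillations in the demand curve can move a Stackelberg leader's choice substantially. Each level of our error bound uses the usual square-root stability estimate for maximizers under quadratic growth [4]. Sankaranarayanan and Vatsalya [13] bound the loss in a leader's objective value from relaxing an integer quadratic follower. We know of no earlier determination of the range of integer equilibria in the $n$-level quantity game.

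Section 2 characterizes the equilibrium margins and derives the main estimates. Section 3 gives examples and the results for the symmetric case. Section 4 deals with quadratic costs.

## 2 Characterization and Bounds

In this section and the next we consider the symmetric case in integers. The *state* is $A$ minus the production so far. At a state $x\ge0$, any quantity above $x$ drives the price below $c$ and makes a loss. So a producer in effect chooses the next state $y\in\{0,\dots,x\}$, and equilibria exist by backward induction.

Let $S_k(x)$ be the set of equilibrium margins when $k$ producers remain at state $x$. Thus $S_0(x)=\{x\}$ and $S_k(x)\subseteq\{0,\dots,x\}$. Write $m_k(x)$ and $M_k(x)$ for its least and greatest elements, and put

$$V_k(x):=\max_{z\in\{0,\dots,x\}}(x-z)\,m_{k-1}(z).$$

**Proposition 1** *For $k\ge1$, $p\in S_k(x)$ iff there is a state $y\le x$ with $p\in S_{k-1}(y)$ and $(x-y)p\ge V_k(x)$. Such states $y$ are exactly the equilibrium choices of producer $k$.*

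**Proof:** A deviation to $z$ is followed by a margin of at least $m_{k-1}(z)$, so the condition is necessary. Conversely, let $y$ be followed by an equilibrium with margin $p$, and every other $z$ by one with margin $m_{k-1}(z)$. Then $y$ is optimal. □

The last producer gives $S_1(x)=\{\lfloor x/2\rfloor,\lceil x/2\rceil\}$. Hence $V_2(x)=\max_{j\in\mathbb Z_+} j(x-2j)$, which lies in $[x^2/8-1/2,\,x^2/8]$. For $x\ge3$, it follows that $p\in S_2(x)$ iff $p(x-2p+1)\ge V_2(x)$, that is, iff

$$(4p-x-1)^2\le (x+1)^2-8V_2(x).\tag{1}$$

The right-hand side lies between $2x+1$ and $2x+5$.

One equilibrium can be found explicitly for every $k$. Define

$$h_k(p):=2^k(p-1)+k+1,\qquad f_k(x,p):=p\,\bigl(x-h_{k-1}(p)\bigr).$$

Direct calculation gives, for $k,p\ge1$,

$$f_k(x,p)-f_k(x,p-1)=x+1-h_k(p).\tag{2}$$

**Lemma 1** *If every producer always chooses her largest optimal quantity, the margin from state $x$ with $k$ producers remaining is $\bar P_k(x):=\lceil (x-k)_+/2^k\rceil$. Moreover, for $k\ge1$,*

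$$x-k\le V_k(x)\le\max_{p\in\mathbb Z_+}f_k(x,p)\le x(1+2^{1-k}x).\tag{3}$$

**Proof:** The formula says that, for $p\ge1$, the margin is at least $p$ iff $x\ge h_k(p)$. This holds for $k=0$. If it holds for $k-1$, the most that producer $k$ can earn with an attainable margin $p$ is $f_k(x,p)$, and $f_k(x,p)<0$ for unattainable $p$. Her largest optimal quantity corresponds to the least maximizer of $f_k(x,\cdot)$, which is $\bar P_k(x)$ by (2).

The middle inequality in (3) now follows from $m_{k-1}\le\bar P_{k-1}$. The last holds because $f_k(x,p)>0$ requires $p\le1+2^{1-k}x$.

For the first, suppose $m_{k-1}(z)\ge1$ for all $z\ge k$, as is true for $k=1$. Taking $z=k$ gives $V_k(x)\ge x-k$ for $x\ge k$, and this is trivial for $x<k$. Proposition 1 then gives $m_k(x)\ge1$ for $x\ge k+1$, which continues the induction. □

The margin $\bar P_n(A)$ is within $1$ of $p^*$. Other ways of resolving ties behave very differently. To describe them, put

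$$I(\theta):=[\tanh\theta,\ \coth\theta]\qquad(\theta>0).$$

We will see that the ratios of integer to real margins essentially fill such an interval, and that each additional producer halves $\theta$. The reason is the following identity.

**Lemma 2** *Let $\theta,x>0$ and $t=\tanh\theta$. For real $p$,*

$$p(x-2^ktp)\ge2^{-k-2}tx^2\quad\text{iff}\quad 2^{k+1}p/x\in I(\theta/2).$$

**Proof:** With $s=2^{k+1}p/x$, the inequality reads $s^2-2s\coth\theta+1\le0$. The roots of this quadratic are $\tanh(\theta/2)$ and $\coth(\theta/2)$. □

It remains to control rounding over a growing number of levels. Set

$$L:=\ln A,\qquad N:=\lfloor2\log_2L\rfloor,$$

so that $L^2/2<2^N\le L^2$. For $2\le k\le N$, set $X_k:=AL^{-4(N+1-k)}$ and

$$\phi_k:=2^{-k}(1+1/L)^{k-2}\ln(4A),\qquad \psi_k:=2^{-k}(1-1/L)^{k-2}\ln X_2.$$

Since $\ln X_2=L-O((\ln L)^2)$ and $N=o(L)$, we have, uniformly in $k$ as $A\to\infty$,

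$$\phi_k\sim\psi_k\sim L/2^k.\tag{4}$$

**Lemma 3** *For all sufficiently large $A$, all $2\le k\le N$, and all integers $p$ and $x\in[X_k,A]$,*

$$2^kp/x\in I(\phi_k)\ \Longrightarrow\ p\in S_k(x)\ \Longrightarrow\ 2^kp/x\in I(\psi_k).$$

**Proof:** By (1), $S_2(x)$ consists of the integers $p$ for which $4p/x$ lies in an interval with endpoints $1\pm(\sqrt2+o(1))x^{-1/2}$. The endpoints of $I(\phi_2)$ are $1\pm(1+o(1))A^{-1/2}$, and those of $I(\psi_2)$ are $1\pm(2+o(1))X_2^{-1/2}$. This proves the case $k=2$.

Now assume the result for some $k<N$, and let $x\in[X_{k+1},A]$. The following estimates hold once $A$ exceeds a bound independent of $k$. We have $X_k\ge A^{7/8}$. By (4), the numbers $\phi_k,\psi_k,\phi_{k+1},2\phi_{k+1},2\psi_{k+1}$ lie in $[1/(2L),L/3]$. On that interval, $\tanh$ is at least $1/(3L)$ and its derivative is at least $A^{-2/3}$. Since $2\phi_{k+1}-\phi_k=\phi_k/L$ and $\psi_k-2\psi_{k+1}=\psi_k/L$, we obtain

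$$\tanh2\phi_{k+1}-\tanh\phi_k\ge A^{-3/4},\qquad \tanh\psi_k-\tanh2\psi_{k+1}\ge A^{-3/4}.\tag{5}$$

Also, a choice $y<X_k$ leads to a margin below $X_k$, and so earns less than

$$xX_k\le x^2/L^4\le2^{-k-2}tx^2\qquad\text{for any }t\ge1/(3L).\tag{6}$$

For the second implication, let $t:=\tanh2\psi_{k+1}$. The state $\lceil x/2\rceil$ lies in $[X_k,A]$, so the induction hypothesis and (5) give

$$V_{k+1}(x)\ge2^{-k-2}(x^2-1)\tanh\psi_k\ge2^{-k-2}tx^2.$$

Let $p\in S_{k+1}(x)$, with $y$ as in Proposition 1. By (6), $y\ge X_k$, and therefore $y\ge2^kp\tanh\psi_k\ge2^ktp$. Thus

$$p(x-2^ktp)\ge p(x-y)\ge2^{-k-2}tx^2,$$

and Lemma 2 gives $2^{k+1}p/x\in I(\psi_{k+1})$.

For the first implication, let $t_0:=\tanh\phi_k$ and $t:=\tanh2\phi_{k+1}$. For a state $z\in[X_k,A]$, the integer $p':=\lceil2^{-k}t_0z\rceil$ satisfies

$$t_0\le2^kp'/z\le t_0+L^2A^{-7/8}\le t<1.$$

Hence $p'\in S_k(z)$, and so $m_k(z)\le2^{-k}tz$. Together with (6) for smaller $z$, this gives

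$$V_{k+1}(x)\le2^{-k-2}tx^2.$$

Suppose now that $2^{k+1}p/x\in I(\phi_{k+1})$, and put $y:=\lceil2^kt_0p\rceil$. We have $2^kp\ge x/(6L)$, so $y\ge x/(18L^2)\ge X_k$. By (5), $2^kp(t-t_0)\ge1$, so $y\le2^ktp$. Lemma 2 now yields

$$p(x-y)\ge2^{-k-2}tx^2\ge V_{k+1}(x).$$

In particular $y<x\le A$. Since $2^kp/y\in[1/t,1/t_0]\subseteq I(\phi_k)$, we have $p\in S_k(y)$. Proposition 1 gives $p\in S_{k+1}(x)$. □

## 3 Examples, Multiplicity, and the Number of Producers

We begin with two cases that can be checked by hand.

**Examples.**

Let $n=2$ and $A=800$, so that the real margin is $200$. By (1), the integer equilibrium margins are the twenty numbers $191,\dots,210$.

Next let $n=12$ and $A=1141$. The real margin is about $0.28$, and the first mover produces $570.5$. The following path, where $x_k$ is the state met by producer $k$, ends with margin $100$.

| $k$ | 12 | 11 | 10 | 9 | 8 | 7 | 6 | 5 | 4 | 3 | 2 | 1 |
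|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $x_k$ | 1141 | 1129 | 1117 | 1105 | 1087 | 1058 | 1009 | 925 | 788 | 592 | 372 | 199 |
| $q_k$ | 12 | 12 | 12 | 18 | 29 | 49 | 84 | 137 | 196 | 220 | 173 | 99 |
| $\max_pf_k(x_k,p)$ | 1129 | 1118 | 1190 | 1752 | 2835 | 4851 | 8368 | 13688 | 19600 | 21978 | 17298 | 9900 |

Each profit $100q_k$ is at least the entry in the last row. By (3) and Proposition 1, this is an integer Stackelberg equilibrium.

For comparison, Theorem 1(b) of [14] says in the symmetric case that the integer Cournot equilibria are the profiles with $(p-1)_+\le q_i\le(p+1)_+$ for all $i$. Summing over $i$ shows that their margins are within $1$ of $A/(n+1)$. In the second example they are therefore at most $88$.

We now find the extreme equilibria for a fixed number of producers.

**Theorem 1** *In the symmetric case, fix $n\ge2$ and let $A\to\infty$. With $w:=(8p^*)^{-2^{1-n}}$,*

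$$M_n(A)-p^*\sim p^*-m_n(A)\sim2p^*w.$$

*The greatest and least integer equilibrium outputs of the first mover are $A/2\pm(1+o(1))Aw$.*

**Proof:** Put $w_k(x):=(2^{3-k}x)^{-2^{1-k}}$. We show by induction that, as $x\to\infty$, the extreme values of $2^kp-x$ over $p\in S_k(x)$ are $\pm(2+o(1))xw_k(x)$, and the extreme equilibrium choices of the next state are $x/2\pm(1+o(1))xw_k(x)$. For $k=2$ this follows from (1), since the next state is within $1$ of $2p$.

Assume the assertion for $k$, and write $\omega:=w_{k+1}(x)$. Then $\omega^2=w_k(x/2)$, $\omega\to0$, and $x\omega^2\to\infty$. Suppose producer $k+1$ leaves $y=x/2+u$ and the resulting margin is $p=2^{-k}(y+\eta)\in S_k(y)$. Her profit, multiplied by $2^k$, is

$$x^2/4-u^2+\eta\,(x/2-u).\tag{7}$$

By induction, $\eta=O(x\omega^2)$ uniformly for $0\le y\le x$. Taking $y=\lfloor x/2\rfloor$ shows that $2^kV_{k+1}(x)\ge x^2/4-O(x^2\omega^2)$. Hence every pair $(y,p)$ that earns at least $V_{k+1}(x)$, including the pair attaining the maximum in its definition, has $u=O(x\omega)$.

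In this range $y\sim x/2$, so the extreme values of $\eta$ are $\pm(1+o(1))x\omega^2$, uniformly. Using the least value in (7) and maximizing over $u$ gives

$$2^kV_{k+1}(x)=x^2/4-(1/2+o(1))x^2\omega^2.$$

Using the greatest value, Proposition 1 shows that $y$ is an equilibrium choice iff $u^2\le(1+o(1))x^2\omega^2$. As $x\omega\to\infty$, the extreme values of $u$ are $\pm(1+o(1))x\omega$. Finally,

$$2^{k+1}p-x=2u+2\eta=2u+o(x\omega),$$

which completes the induction. □

Our main result lets the number of producers grow with the market. Recall that $L=\ln A$ and $N=\lfloor2\log_2L\rfloor$.

**Theorem 2** *Consider the symmetric case as $A\to\infty$.*

*a) Uniformly for $2\le n\le N$,*

$$m_n(A)\sim p^*\tanh(L/2^n),\qquad M_n(A)\sim p^*\coth(L/2^n).$$

*b) If $n\ge N$ and $nL/A\to\tau\in[0,1/e)$, then $M_n(A)\sim\rho A/L$, where $\rho$ is the solution in $(1/e,1]$ of $\rho\ln(1/\rho)=\tau$.*

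*c) For each $\epsilon>0$ and all sufficiently large $A$, $M_n(A)\le2$ whenever $n\ge(1+\epsilon)A/(eL)$.*

**Proof:** By Lemma 3, $S_n(A)$ contains every integer of $p^*I(\phi_n)$ and is contained in $p^*I(\psi_n)$ when $2\le n\le N$. The first interval has left endpoint at least $A/(3L^3)$ and length at least $p^*e^{-2\phi_n}\ge A^{1/3}/L^2$, so rounding its endpoints is negligible. Part (a) follows from (4), because $\tanh\theta\le\tanh\lambda\theta\le\lambda\tanh\theta$ for $\lambda\ge1$.

Next we prove the upper bounds in (b) and (c). Let $n\ge N$ and $p\in S_n(A)$ with $p\ge3$. Proposition 1 and (3) give states $A=x_n\ge\dots\ge x_0=p$ with $p\in S_k(x_k)$ and

$$p(x_k-x_{k-1})\ge x_k-k.$$

In terms of $\xi_k:=x_k-k-p$, this says $(p-1)\xi_k\ge p\,\xi_{k-1}$. Since $x_1\ge2p-1$, we have $\xi_1\ge p-2\ge1$. Therefore

$$\xi_k\ge e^{1/p}\xi_{k-1}\qquad(2\le k\le n).\tag{8}$$

Suppose that $p\ge X_N=A/L^4$. Then $x_N\ge X_N$, and Lemma 3 gives $x_N\ge2^Np\tanh\psi_N\sim pL$. So $\xi_N\ge(1-o(1))pL$. As $N/p\to0$, (8) yields

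$$A\ge\xi_n\ge(1-o(1))\,pL\,e^{n/p}.$$

With $\sigma:=pL/A$, we conclude that

$$\sigma\le1+o(1)\quad\text{and}\quad nL/A\le\sigma\ln(1/\sigma)+o(1),\tag{9}$$

where the error terms depend only on $A$. The function $\sigma\ln(1/\sigma)$ has its maximum $1/e$ at $\sigma=1/e$ and decreases strictly thereafter. In case (b), it follows that $\sigma\le\rho+o(1)$, and margins below $X_N$ satisfy this trivially.

In case (c), (8) gives $A\ge e^{(n-1)/p}$, so that $p\ge(n-1)/L\ge X_N$. Then (9) contradicts the assumption on $n$. Hence no margin $p\ge3$ is possible.

It remains to prove the lower bound in (b). By part (a), we may assume $n>N$. Fix $\sigma\in(1/e,\rho)$, so that $\sigma e^{\tau/\sigma}<1$. Put

$$p:=\lfloor\sigma A/L\rfloor,\qquad x_N:=\lceil2^Np\tanh\phi_N\rceil\sim\sigma A.$$

Lemma 3 gives $p\in S_N(x_N)$. For $N<k\le n$, define

$$\delta_k:=(1+2^{1-k}A)/p,\qquad x_k:=\lceil x_{k-1}/(1-\delta_k)\rceil.$$

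Each $\delta_k$ is $O(1/L)$, and $\sum_k\delta_k=(n-N)/p+O(1/L)\to\tau/\sigma$. The ceilings contribute a total factor of at most $(1+1/x_N)^n=1+o(1)$. Hence

$$x_n\le(\sigma e^{\tau/\sigma}+o(1))A<A.$$

Increase $x_n$ to $A$. For every $N<k\le n$, we still have $x_k\le A$ and $(1-\delta_k)x_k\ge x_{k-1}$. So by (3),

$$p(x_k-x_{k-1})\ge x_k(1+2^{1-k}A)\ge V_k(x_k).$$

Repeated use of Proposition 1 gives $p\in S_n(A)$. Letting $\sigma$ increase to $\rho$ finishes the proof. □

## 4 Quadratic Costs and Unique Equilibria

We return to general costs, and first show that the exponent in Theorem 1 cannot be exceeded.

**Theorem 3** *Fix $n$ and $\bar c$. There is a constant $C$ such that, for all $a\ge1$, all $c_i\le\bar c$, and all $d_i$, any integer Stackelberg equilibrium and any real one differ by at most $Ca^{1-2^{1-n}}$ in each coordinate.*

**Proof:** Define $\beta_0:=1$ and

$$\alpha_k:=\frac{\beta_{k-1}}{2(\beta_{k-1}+d_k)},\qquad\beta_k:=(1-\alpha_k)\beta_{k-1}.\tag{10}$$

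Then $0<\alpha_k\le1/2$ and $2^{-k}\le\beta_k\le1$.

Suppose producer $k$ moves when $a$ minus the production so far is $s\ge0$. In an equilibrium of the remaining game, real or integer, let $q$ be her quantity and $P$ the final value of $a-Q$. We have $P\ge0$, since otherwise some remaining producer would make a loss. In particular $q\le s$. We claim that

$$|q-\alpha_ks|\le E_k(s),\qquad|P-\beta_ks|\le E_k(s),$$

where $E_k(s):=C_k(1+s)^{1-2^{1-k}}$ and $C_k$ depends only on $k$ and $\bar c$.

For $k=1$, the quantity is within $1/2$ of $(s-c_1)_+/(2+2d_1)$, so $C_1=(1+\bar c)/2$ will do. For $k>1$, the profit from any quantity $v\le s$ differs from the concave quadratic

$$\beta_{k-1}(s-v)v-d_kv^2$$

by at most $s(E_{k-1}(s)+\bar c)$. This quadratic has its maximum at $\alpha_ks$. Comparing $q$ with $\lfloor\alpha_ks\rfloor$ gives

$$(\beta_{k-1}+d_k)\bigl[(q-\alpha_ks)^2-1\bigr]\le2s(E_{k-1}(s)+\bar c),$$

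and so

$$|q-\alpha_ks|\le1+\sqrt{2^ks(E_{k-1}(s)+\bar c)}.$$

Also $|P-\beta_ks|\le E_{k-1}(s)+|q-\alpha_ks|$. These two bounds prove the claim.

Now follow the two equilibria from $s=a$. At producer $k$, their values of $s$ move apart by at most a further $2E_k(a)$. The same bound, up to a constant factor, therefore holds for every coordinate as for $E_n(a)$. □

The extreme equilibria of Section 3 let the resolution of ties depend on earlier quantities. We now show that the same orders of magnitude occur without any ties. Start from the symmetric case, take an integer $r\ge2$ and $0<\epsilon<\min\{c,1/(2A^2)\}$, and change the costs to

$$c_i=c-\epsilon\ \text{ for all }i,\qquad d_1=\frac{\epsilon}{2r-2},\qquad d_i=0\ \text{ for }i>1.\tag{11}$$

We continue to call $A-Q$ the margin. Since the $c_i$ are equal, backward induction gives a unique real equilibrium. Its price exceeds $c-\epsilon$ by $\beta_n(A+\epsilon)$, with $\beta_n$ as in (10), so its margin tends to $p^*$ as $\epsilon\to0$.

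**Theorem 4** *With the costs (11), the integer Stackelberg equilibrium is unique, does not depend on $\epsilon$, and is unchanged by sufficiently small further changes in the costs. Fix $\lambda\in(0,1)$. For all sufficiently large $A$, $r$ can be chosen so that its margin is at least*

*a) $p^*+\lambda p^*(2p^*)^{-2^{1-n}}$, if $n\ge2$ is fixed;*

*b) $\lambda A/(2\ln A)$, if $n=o(A/\ln A)$.*

**Proof:** A quantity above the current state still makes a loss. For other quantities, the profit is the integer $pq$ plus $\epsilon q-d_iq^2$, and this extra term has absolute value less than $1/2$. So the change in costs only breaks ties.

Each producer $k\ge2$ takes the largest quantity maximizing $pq$. Producer $1$ faces a tie only at an odd state $x$, where the larger quantity is better by $\epsilon-d_1x\ne0$. She therefore takes the larger quantity if $x<2r-2$ and the smaller one otherwise. All optimal choices are thus unique and independent of $\epsilon$. They are determined by finitely many strict inequalities, which proves the first assertion.

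Let $P_k(x)$ be the resulting margin with $k$ producers remaining at a state $x\le A$.

**Claim.** For all $k\ge1$ and $x$, either $P_k(x)\ge r$ or $P_k(x)=\bar P_k(x)$.

For $k=1$, we have $P_1(x)=\bar P_1(x)$ if $x\le2r-2$, and $P_1(x)\ge r$ otherwise. Let $k\ge2$ and $P_k(x)<r$, and let $y$ be the state chosen. By induction $P_{k-1}(y)=\bar P_{k-1}(y)$, so this choice has $pq\le f_k(x,P_k(x))$.

If $\bar P_k(x)\ge r$, then leaving $h_{k-1}(r)$ gives $pq\ge f_k(x,r)$, which is larger by (2). Hence $\bar P_k(x)<r$. The state $\bar y$ chosen in Lemma 1 then has $P_{k-1}(\bar y)\ge\bar P_{k-1}(\bar y)$ by induction, and

$$(x-y)P_{k-1}(y)\ge(x-\bar y)P_{k-1}(\bar y)\ge(x-\bar y)\bar P_{k-1}(\bar y)\ge(x-y)\bar P_{k-1}(y).$$

The two ends are equal, so $y$ and $\bar y$ both maximize $pq$ in both games. Each game selects the largest maximizing quantity. Thus $y=\bar y$, which proves the claim.

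Call an integer $y\ge0$ a *$k$-threshold* if $P_k(x)\ge r$ whenever $y\le x\le A$. Thus $x_1:=2r-1$ is a $1$-threshold. If $x_{k-1}$ is a $(k-1)$-threshold and an integer $x_k$ satisfies

$$r(x_k-x_{k-1})>f_k(x_k,p)\qquad(p=0,\dots,r-1),\tag{12}$$

then $x_k$ is a $k$-threshold. Indeed, (12) implies $x_k>x_{k-1}$ and persists when $x_k$ increases. By the claim, it shows that leaving $x_{k-1}$ is better than any choice leading to a margin below $r$.

Write $x_k=h_k(r)-g_k$, so that $g_1=1$. For $p=r-j$, (2) shows that the left side of (12) exceeds the right by

$$rg_{k-1}+j(1-g_k)+2^{k-1}j(j-1).$$

Divide by $j$ and apply the arithmetic–geometric mean inequality. Provided $g_{k-1}\ge0$, we see that (12) holds with

$$g_k:=\Bigl\lceil\sqrt{2^{k+1}rg_{k-1}}-2^{k-1}\Bigr\rceil.$$

Put $\gamma:=1/(2r)$ and $\gamma_k:=g_k/(2^kr)$. Then $\gamma_1=\gamma$ and $\gamma_k\ge\sqrt{\gamma_{k-1}}-\gamma$. Since $\gamma\le\sqrt\gamma\,\gamma^{2^{1-k}}$ for $k\ge2$, induction gives

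$$\gamma_k\ge(1-k\sqrt\gamma)\,\gamma^{2^{1-k}}>0$$

as long as $k\sqrt\gamma<1$. Using $h_k(r)\le2^kr$, we obtain for these $k$ a $k$-threshold

$$x_k\le2^kr\Bigl[1-(1-k\sqrt\gamma)\,\gamma^{2^{1-k}}\Bigr].\tag{13}$$

For (a), put $w:=(2p^*)^{-2^{1-n}}$ and $r:=\lceil p^*(1+\lambda w)\rceil$. Then $\gamma^{2^{1-n}}\sim w$ and $1/p^*=o(w)$. So (13) gives

$$x_n\le A\bigl(1+(\lambda+o(1))w\bigr)\bigl(1-(1+o(1))w\bigr)\le A,$$

and hence $P_n(A)\ge r$.

For (b), put $r:=\lceil\lambda A/(2L)\rceil$ and $K:=\min\{n,N\}$. Since $1-\gamma^s\le s\ln(1/\gamma)$ for $s>0$, (13) gives

$$x_K\le2^KrK\sqrt\gamma+2r\ln(2r)=(\lambda+o(1))A.$$

For $K<k\le n$, define instead

$$x_k:=x_{k-1}+1+\lfloor A(1+2^{1-k}A)/r\rfloor.$$

These increments add up to $O(nL+A/L)=o(A)$, so every $x_k$ is at most $A$. The last inequality in (3) then verifies (12). Again $P_n(A)\ge r$. □

We close with some remarks on the scope of these results.

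First, $A$ measures the competitive output in units of the smallest lot, so increasing $A$ is the same as refining the grid in a fixed market. Todd's bounds show that the relative error in total production under simultaneous moves is at most proportional to the lot size. By Theorems 1 and 3, its worst-case order under sequential moves is the $2^{n-1}$-th root of the lot size.

Second, these are results about the whole equilibrium set and about worst-case data. Lemma 1 exhibits an equilibrium whose margin is within $1$ of the real one, and the costs in Theorem 4 lie very close to the symmetric case. We make no claim about typical costs.

Finally, Theorem 3 keeps the $c_i$ bounded as $a$ grows. Cost differences comparable to $a$ bring in entry deterrence even in the real game, and are not covered here.
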